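# Ruling out price manipulation one period at a time: sharp limits of row-wise criteria in optimal execution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palmari, Lillo and Eisler showed that the discrete-time Almgren–Chriss problem with time-varying impact has a unique, monotone solution when its impact matrix is a B-matrix. They also obtained positive definiteness from diagonal dominance. Both conditions inspect the matrix one row at a time, so they can be enforced without knowing future permanent impact. We determine how far conditions of this kind can be improved. The *loss* of a condition is the worst-case ratio between the total temporary impact it demands and the least amount needed in hindsight. For one asset and $N$ periods, both known conditions have loss at least $N-1$. We prove that the least possible loss is asymptotic to $(N/16)^{1/3}$ for strong well-posedness, under the usual requirement that temporary impact exceed half of permanent impact. For positive definiteness it is asymptotic to $(N/8)^{1/2}$. Explicit conditions attain both constants. When permanent impact is non-increasing, the B-matrix condition for strong well-posedness loses nothing. In continuous time, a rule that looks ahead by a small fraction $\delta/T$ of the horizon has loss at least of order $(T/\delta)^{2/3}$.

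## 1. Introduction

The cost of a large order is largely determined by its effect on prices. In the model of Almgren and Chriss (2001), each trade pays a temporary impact and leaves a permanent impact on later prices. Both coefficients change during the day, and this can make the model unsuitable for optimization. A trader may profit from a round trip, which is price manipulation in the sense of Huberman and Stanzl (2004). She may also lower the cost of a sale by first buying, which is the transaction-triggered price manipulation of Alfonsi, Schied and Slynko (2012).

Several works study these effects when the liquidity curve, or its law, is known. Huberman and Stanzl (2004) relate manipulation under linear time-dependent impact to positive semidefiniteness. Fruth, Schöneborn and Urusov (2014) treat order books with time-varying liquidity, and Ackermann, Kruse and Urusov (2021) solve a stochastic version by a backward recursion. Yinjun-Wang and Udell (2026) modify the cost so that it is convex for every liquidity profile.

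The closest work is that of Palmari, Lillo and Eisler (2024), henceforth PLE. They call the Almgren–Chriss problem *strongly well-posed* when its solution is unique and monotone. Their Propositions 3 and 4 show that diagonal dominance of the impact matrix gives positive definiteness, and that the B-matrix property of Peña (2001) gives strong well-posedness. They note that their conditions are conservative and ask for sharper ones.

These two conditions have an advantage that a backward recursion lacks. Row $i$ of the impact matrix contains the current temporary impact and the permanent impacts up to period $i$, and nothing else. **A criterion that checks the matrix row by row is therefore a rule that sets a floor on temporary impact in real time.** A calibration routine or a trading venue can apply it while permanent impact is still being observed. Its guarantee then holds even against a trader who knew the whole curve in advance.

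In this paper we find the limits of all such criteria, linear or not. We compare the total temporary impact that a criterion demands with the least amount that suffices in hindsight. The worst-case ratios are as follows.

| Property to be guaranteed | Condition in PLE | Best row-wise condition |
|---|---|---|
| Strong well-posedness, non-increasing permanent impact | exactly $1$ | exactly $1$ |
| Strong well-posedness | between $N-1$ and $N$ | $\sim (N/16)^{1/3}$ |
| Positive definiteness | at least $N-1$ | $\sim (N/8)^{1/2}$ |

*Table 1. Loss with $N$ periods. Strong well-posedness is taken together with the usual requirement $2\eta_i>\theta_i$.*

Thus the B-matrix condition cannot be improved, in this measure, on the decreasing curves that PLE emphasize. On general curves it can be improved by a factor of order $N^{2/3}$, and no further.

Comparing a real-time rule with hindsight is the competitive analysis of Sleator and Tarjan (1985), applied to one-way trading by El-Yaniv et al. (2001). Linear row conditions for general matrices go back to Hoffman (1965) and Carnicer, Goodman and Peña (1999). Our constructions use the queueing recursion of Lindley (1952). To our knowledge, the loss of row-wise criteria for optimal execution has not been studied before.

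Section 2 presents the model and evaluates the known conditions. Section 3 states the sharp bounds and a lower bound in continuous time. Section 4 gives numerical examples and Section 5 concludes. The proofs are collected in the Appendix.

## 2. The market impact model and row tests

### 2.1 The discrete time framework

There are $N\ge2$ periods, with temporary impacts $\eta_1,\dots,\eta_N>0$ and permanent impacts $\theta_1,\dots,\theta_{N-1}>0$. The last permanent impact has no effect on costs, and we set $\theta_N=\theta_{N-1}$. We write
$$h_i=2\eta_i,\qquad n_i=N-i,\qquad m_i=\max_{j\le i}\theta_j,\qquad \Delta u_i=u_{i+1}-u_i .$$
Throughout, $0/0=0$ and $x/0=\infty$ for $x>0$.

A vector of trades $\xi\in\mathbb R^N$ has inventory $\zeta_i=-\sum_{j>i}\xi_j$. It is a sell program if $\zeta_0=Q>0$, and a round trip if $\zeta_0=0$. As in PLE, its expected cost is $\frac12\xi^TA\xi$, where
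$$A_{ii}=h_i,\qquad A_{ij}=\theta_{\min(i,j)}\quad(i\ne j).$$
The Optimal Execution Problem is to minimize this cost for a given $Q$.

**Definition 1.** The class $\mathcal P$ consists of the positive definite impact matrices. The class $\mathcal S$ consists of the impact matrices that satisfy $2\eta_i>\theta_i$ for $i<N$ and are *strongly well-posed*: the Optimal Execution Problem has a unique solution, and this solution contains no purchase.

For a strongly well-posed problem, the requirement $2\eta_i>\theta_i$ excludes only the degenerate case in which the optimal program closes the position before the last period. We have $\mathcal S\subset\mathcal P$. Both facts follow from Appendix A.1.

We measure temporary impact by $\operatorname{tr}A=2\sum_i\eta_i$. Up to the factor $Q^2/(2N^2)$, this is the temporary cost paid by an investor who trades at constant speed (TWAP). For $\mathcal X\in\{\mathcal P,\mathcal S\}$, the amount needed in hindsight is
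$$E_{\mathcal X}(\theta)=\inf\{\operatorname{tr}A:\ A\in\mathcal X\text{ has permanent impact }\theta\}.$$

**Proposition 1.** *For a sequence $0\le w_1\le\dots\le w_N$, let*
$$F(w)=\sum_{i\le N}w_i+\sum_{i<N}\frac{(w_i-\theta_i)^2}{\Delta w_i}.$$
*Then $E_{\mathcal P}(\theta)$ is the infimum of $F$ over all such sequences, and $E_{\mathcal S}(\theta)$ is its infimum over those with $w\ge\theta$.*

This is a restatement of the standard dynamic programming recursion. The sequence $w$ acts as a substitute for permanent impact that never decreases. Temporary impact pays for the difference between $w$ and $\theta$.

### 2.2 Row tests and their loss

**Definition 2.** A *row test* is a list of $N$ conditions, the $i$th of which depends only on $N$, $i$ and row $i$ of $A$. It accepts $A$ when all the conditions hold. Its *thresholds* are
$$H_i(\theta_1,\dots,\theta_i)=\inf\{h_i>0:\text{ row }i\text{ satisfies the }i\text{th condition}\}.$$
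It is a test *for* $\mathcal X$ if it accepts only matrices in $\mathcal X$. Its *loss* is then
$$\sup_\theta\ \frac{\sum_iH_i}{E_{\mathcal X}(\theta)} .$$
We write $\rho_N(\mathcal X)$ for the infimum of the loss over all row tests for $\mathcal X$.

No regularity or computational restriction is placed on the conditions. Every procedure that chooses $\eta_i$ after seeing $\theta_1,\dots,\theta_i$ defines a row test.

A B-matrix has positive row sums, and each off-diagonal entry is smaller than the mean of its row. The thresholds of this test and of diagonal dominance are, respectively,
$$H_i^{B}=Nm_i-\sum_{j<i}\theta_j-n_i\theta_i,\qquad H_i^{D}=\sum_{j<i}\theta_j+n_i\theta_i .$$
Since $H_i^B\ge\theta_i$, Proposition 4 of PLE shows that the first is a test for $\mathcal S$. The second is a test for $\mathcal P$.

**Proposition 2.** *If $\theta$ is non-increasing, then $\sum_iH^B_i=E_{\mathcal S}(\theta)$. Over all curves, the loss of the B-matrix test for $\mathcal S$ lies in $[N-1,N]$. As tests for $\mathcal P$, both the B-matrix test and diagonal dominance have loss at least $N-1$.*

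## 3. How far row tests can be improved

### 3.1 A motivating example

**Example 1 (A fall that may be reversed).** Take $N=4$ and $(\theta_1,\theta_2)=(2,1)$.

If $\theta_3=1$, then $E_{\mathcal S}=14$, which is approached by the B-matrix thresholds $(2,4,4,4)$. If $\theta_3=4$, then $E_{\mathcal S}=12.5$, which is approached by $h=(2,2.5,4,4)$.

A row test must fix $h_2$ without knowing $\theta_3$. If it takes $h_2=2.5$ and permanent impact stays low, strong well-posedness forces $h_3+h_4\ge14$. The total is then at least $18.5$. A low charge during a fall creates a liability that lasts until permanent impact recovers.

### 3.2 Strong well-posedness

**Proposition 3 (Cube-root law).** *As $N\to\infty$,*
$$\rho_N(\mathcal S)\sim(N/16)^{1/3}.$$
*More precisely, the following hold.*

*(i) For each $N$, consider a row test whose accepted matrices admit no round trip of negative cost. If $\sum_iH_i\le\rho_NE_{\mathcal S}(\theta)$ for all $\theta$, then $\rho_N\ge(1-o(1))(N/16)^{1/3}$.*

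*(ii) Let $N\ge16$ and $R=(N/16)^{1/3}$. Set $y_1=0$ and*
$$y_{i+1}=\Big(y_i+\frac{\sqrt{n_i}}{2R}(m_i-\theta_i)-n_i\Delta m_i\Big)_+ .$$
*Then the conditions*
$$2\eta_i>m_i+2R\sqrt{n_i}\,(m_i-\theta_i)+y_i,\qquad i=1,\dots,N, \tag{1}$$
*form a row test for $\mathcal S$ with loss at most $R+3$.*

The lower bound applies even to tests that tolerate transaction-triggered price manipulation and only exclude profitable round trips. Its proof also shows that curves with a single dip, followed by a recovery, already force a loss of order $N^{1/3}$.

Condition (1) has a direct reading. Its second term is an immediate charge on the drawdown of permanent impact. The third term is the liability seen in Example 1. It grows during a drawdown and is paid off when permanent impact reaches new highs.

### 3.3 Positive definiteness

Positive definiteness is a weaker requirement, so less temporary impact is needed in hindsight. The loss of real-time rules turns out to be larger.

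The optimal test phases in each change of permanent impact gradually. Let $R=(N/8)^{1/2}$, $K_i=\sqrt{8Rn_i}$, $\tau_1=0$ and $\tau_{i+1}=\tau_i+1/K_i$. With $\theta_0=0$ and $y_1=0$, define
$$
\begin{aligned}
f_i&=\theta_i-\sum_{j\le i}(1-\tau_i+\tau_j)_+^2\,(\theta_j-\theta_{j-1}),\\
s_i&=\max\Big\{\frac{|\theta_i-f_i|}{R^{1/6}K_i},\ \Delta f_i-\frac{y_i}{n_i}\Big\},\\
y_{i+1}&=y_i+n_i(s_i-\Delta f_i).
\end{aligned}\tag{2}
$$
The term $\theta_i$ cancels in $f_i$. Hence $f_{i+1}$ and $s_i$ depend only on $\theta_1,\dots,\theta_i$.

**Proposition 4 (Square-root law).** *As $N\to\infty$,*
$$\rho_N(\mathcal P)\sim(N/8)^{1/2}.$$
*More precisely, the following hold.*

*(i) Every row test for $\mathcal P$ has loss at least $(1-o(1))(N/8)^{1/2}$. This remains true if $\theta$ is restricted to non-increasing curves with at most two values.*

*(ii) The conditions*
$$2\eta_i>f_i+y_i+\frac{(\theta_i-f_i)^2}{s_i}\quad(i<N),\qquad 2\eta_N>f_N+y_N,$$
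*form a row test for $\mathcal P$ with loss at most $(N/8)^{1/2}+O(N^{5/12})$.*

On non-increasing curves the two properties behave in opposite ways. For strong well-posedness, foresight saves nothing. For positive definiteness, these curves are already the worst case, to leading order.

**Remark 1.** Randomization does not help. The proofs of both lower bounds use only linear inequalities satisfied by the thresholds. They therefore apply to the expected thresholds of a randomly chosen test.

### 3.4 The continuous time framework

In continuous time, twice the cost of an inventory path with $\zeta_T=0$ is
$$\theta_0\zeta_0^2+\int_0^T\big(2\eta_t\dot\zeta_t^2+\dot\theta_t\zeta_t^2\big)\,dt .$$
For decreasing $\theta$, Proposition 6 of PLE derives the limiting B-matrix condition
$$2\eta_t\ge\Phi_t:=\int_0^t(T-s)(-\dot\theta_s)\,ds .$$

For smooth positive $\theta$, let $E(\theta)$ be the infimum of $\int_0^T2\eta$ over smooth positive $\eta$ for which the problem is strongly well-posed. A *rule with look-ahead $\delta$* assigns to each such $\theta$ an integrable $\eta\ge0$ for which no round trip has negative cost. The value $\eta_t$ may depend only on $\theta$ up to time $\min(t+\delta,T)$.

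**Proposition 5.** *(i) Every smooth positive $\theta$ satisfies $E(\theta)\ge\int_0^T\Phi_t\,dt$.*

*(ii) Let $0<\delta\le T/20$. If a rule with look-ahead $\delta$ satisfies $\int_0^T2\eta\le\rho E(\theta)$ for all smooth positive $\theta$, then $\rho\ge c\,(T/\delta)^{2/3}$ for an absolute constant $c>0$. In particular, no rule without look-ahead has finite loss.*

Part (i) says that the condition of PLE cannot be lowered on average. Part (ii) says that no real-time rule stays within a constant factor of hindsight on all curves. We do not claim that the exponent $2/3$ is sharp.

## 4. Numerical examples

Table 2 evaluates the bounds of Propositions 2 and 3(ii) for a trading day of six and a half hours.

| Period length | $N$ | Loss of the B-matrix test | Loss of test (1) |
|---|---|---|---|
| 5 minutes | 78 | $\ge77$ | $\le4.7$ |
| 1 minute | 390 | $\ge389$ | $\le5.9$ |
| 1 second | 23,400 | $\ge23{,}399$ | $\le14.4$ |

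*Table 2. Worst-case loss for strong well-posedness.*

**Example 2 (Linearly increasing permanent impact).** The B-matrix test can lose a factor of order $N$ on very regular curves. Let $\theta_i=i$ for $i<N$. Then $H_i^B=i(i+1)/2$ for $i<N$, while test (1) has the optimal thresholds $H_i=\theta_i$. The ratio of the totals is asymptotic to $N/3$. Test (1) is not better on every curve, since the B-matrix test is optimal on non-increasing ones.

## 5. Conclusion

For the time-varying Almgren–Chriss model, checking the impact matrix row by row amounts to ruling out manipulation in real time. We have determined the leading-order price of this restriction, measured by total temporary impact. It is $(N/16)^{1/3}$ for strong well-posedness and $(N/8)^{1/2}$ for positive definiteness. The B-matrix condition is exactly optimal for strong well-posedness on non-increasing curves, while test (1) is asymptotically optimal in the worst case over all curves.

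Two questions remain open. One is whether the bound $(T/\delta)^{2/3}$ can be attained with look-ahead $\delta$. The other is how the loss depends on the number of assets in a cross-impact model.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

We have $\xi^TA\xi=\sum_i(h_i\xi_i^2-2\theta_i\xi_i\zeta_i)$. For any $w\in\mathbb R^N$, telescoping $w_i\zeta_{i-1}^2$ gives a discrete form of Legendre's classical completion of the square:
$$\xi^TA\xi=w_1\zeta_0^2+\sum_{i\le N}(h_i-w_i)\xi_i^2+\sum_{i<N}\big[2(w_i-\theta_i)\xi_i\zeta_i+\Delta w_i\,\zeta_i^2\big]. \tag{3}$$
Call $w$ a *certificate* for $h$ if $0\le w_1\le\dots\le w_N$ and
$$h_i\ge w_i+\frac{(w_i-\theta_i)^2}{\Delta w_i}\quad(i<N),\qquad h_N\ge w_N. \tag{4}$$
For a certificate, the terms of each index $i$ in (3) form a nonnegative quadratic in $(\xi_i,\zeta_i)$. Hence
$$\xi^TA\xi\ge w_1\zeta_0^2. \tag{5}$$
The right-hand sides in (4) add up to $F(w)$, so Proposition 1 follows from the next lemma.

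**Lemma 1.** *Every matrix in $\mathcal P$ has a certificate, and every matrix in $\mathcal S$ has a certificate with $w\ge\theta$. Conversely, if $A$ has a certificate for which all inequalities in (4) are strict, then $A\in\mathcal P$. If in addition $w\ge\theta$, then $A\in\mathcal S$.*

*Proof.* The Optimal Execution Problem has a unique solution exactly when $A$ is positive definite on round trips. Assume this. Let $V_i$ be twice the least cost of liquidating one share in periods $i,\dots,N$, so that $V_N=h_N$.

Fix $i<N$ and put $p=h_i-\theta_i$ and $q=V_{i+1}-\theta_i$. Buying one share in period $i$ and then liquidating optimally is a round trip, so $p+q>0$. If $x$ denotes the fraction of inventory sold in period $i$, then
$$V_i=\theta_i+\min_x\{px^2+q(1-x)^2\}.$$
The minimizer is $x=q/(p+q)$, and
$$V_i-\theta_i=\frac{pq}{p+q},\qquad \Delta V_i=\frac{q^2}{p+q},\qquad h_i-V_i=\frac{p^2}{p+q}.$$
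Thus $V$ is a certificate whenever $V_1\ge0$, and in particular when $A\in\mathcal P$.

If $p>0$ in every period, the optimal inventory stays positive until the last trade. The program is then monotone exactly when $q\ge0$ in every period, that is, when $V\ge\theta$. This proves the assertion for $\mathcal S$. It also gives $V_1>0$, so $\mathcal S\subset\mathcal P$. (At a first period with $p\le0$ we would have $x\ge1$, so a monotone program would close the position there.)

Conversely, suppose that (4) is strict. Then $w$ is a certificate for $A-\varepsilon I$ for some $\varepsilon>0$, so $A\in\mathcal P$. Applying (5) to periods $i,\dots,N$ gives $V_i\ge w_i$. If $w\ge\theta$, it follows that $h>\theta$ and $V\ge\theta$, so $A\in\mathcal S$. ∎

### A.2 Proof of Proposition 2

Let $\theta$ be non-increasing. The matrix with diagonal $H^B$ has all row sums equal to $N\theta_1$, so its entries add up to $N^2\theta_1$. By Lemma 1 and (5), every $A\in\mathcal S$ satisfies $\mathbf 1^TA\mathbf 1\ge N^2\theta_1$. The two matrices have the same off-diagonal entries, so $\operatorname{tr}A\ge\sum_iH_i^B$. Since B-matrices belong to $\mathcal S$, we get $E_{\mathcal S}=\sum_iH_i^B$.

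For general $\theta$ we have $H_i^B\le Nm_i$ and $E_{\mathcal S}\ge\sum_im_i$, so the loss is at most $N$.

Now let $\theta_1=\dots=\theta_{N-2}=\varepsilon<1$ and $\theta_{N-1}=1$. The choice $w=\theta$ gives $E_{\mathcal P}\le E_{\mathcal S}\le2+N\varepsilon$, while
$$H^B_{N-1}=H_N^B=N-1-(N-2)\varepsilon .$$
Letting $\varepsilon\to0$ shows that both losses are at least $N-1$. Finally, for $\theta\equiv1$ we have $\sum_iH_i^D=N(N-1)$ and $E_{\mathcal P}\le N$. ∎

### A.3 Two auxiliary facts

For fixed $\theta$, the diagonals accepted by a row test form a product set. If the thresholds are finite, the vector $H$ is therefore a limit of accepted diagonals. Take $w=\theta$ in (3), pass to the limit, and drop the terms $-\theta_i\xi_i^2$. This gives
$$0\le\theta_1\zeta_0^2+\sum_iH_i\xi_i^2+\sum_{i<N}\Delta\theta_i\,\zeta_i^2 . \tag{6}$$
Inequality (6) holds for all round trips in the setting of Proposition 3(i), and for all $\xi$ in the setting of Proposition 4(i).

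Both upper bounds use the following construction.

**Lemma 2.** *Let $f\in\mathbb R^N$ with $f_1\ge0$, and let $s_1,\dots,s_{N-1}\ge0$. Put $y_1=0$ and $y_{i+1}=(y_i+n_i(s_i-\Delta f_i))_+$. Then $w_i=f_i+y_i/(n_i+1)$ is a certificate for*
$$H_i=f_i+y_i+\frac{(f_i-\theta_i)^2}{s_i}\quad(i<N),\qquad H_N=f_N+y_N .$$

*Proof.* Let $z_i=y_i/(n_i+1)$. Then
$$z_{i+1}=\frac{y_{i+1}}{n_i}\ge z_i+\frac{z_i}{n_i}+s_i-\Delta f_i,$$
so $\Delta w_i\ge s_i+z_i/n_i\ge0$. By Cauchy–Schwarz,
$$\frac{(f_i-\theta_i+z_i)^2}{\Delta w_i}\le\frac{(f_i-\theta_i)^2}{s_i}+n_iz_i .$$
Adding $w_i=f_i+z_i$ gives (4). ∎

To sum such a recursion, suppose that $y_1=0$ and $y_{i+1}=(y_i+n_ix_i)_+$. Let $k_i$ be the length of the initial run of positive terms in $y_{i+1},\dots,y_N$, and set $k_N=0$. Summing over each run gives
$$\sum_{i\le N}y_i=\sum_{i<N}k_in_ix_i,\qquad 0\le k_i\le n_i,\qquad k_i\le k_{i+1}+1 . \tag{7}$$

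### A.4 Proof of Proposition 3

**Lower bound.** Suppose that $\rho_N\le\rho:=cN^{1/3}$ along a sequence $N\to\infty$. Fix $\varepsilon>0$ and an integer $J\ge1$. Implicit constants may depend on $c$, $\varepsilon$ and $J$. Set
$$P=\lceil N^{9/10}\rceil,\qquad \ell=\lceil\varepsilon\sqrt N\rceil,\qquad \lambda_j=(1+\varepsilon)^j,\qquad x=\frac{\ell\sqrt\rho}{N}\asymp N^{-1/3}.$$

The curve $\theta^*$ has $J$ episodes. Episode $j=0,\dots,J-1$ consists of a plateau of $P$ periods at level $\lambda_j$, followed by a dip of $\ell$ periods at level $\lambda_j/N$. After the last episode, $\theta^*$ equals $\lambda_J$. The curve $\theta^{(j)}$ agrees with $\theta^*$ through dip $j$ and equals $\lambda_j(1+x)$ afterwards.

We first bound the amounts needed in hindsight. Take $w$ equal to the curve outside the dips. In each dip, start $w$ at the preceding level and raise it to the next level in $\ell$ equal steps. Since $\sum_{j<J}\varepsilon\lambda_j=\lambda_J-1$, Proposition 1 gives
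$$E_{\mathcal S}(\theta^*)\le N\lambda_J+\sum_{j<J}\frac{\ell^2\lambda_{j+1}^2}{\varepsilon\lambda_j}\le(1+o(1))\,N\lambda_J\big(1+(1+\varepsilon)^2\big) \tag{8}$$
and
$$E_{\mathcal S}(\theta^{(j)})\le O(N)+\frac{\ell^2\lambda_j(1+x)^2}{x}=(1+o(1))\frac{\ell^2\lambda_j}{x}.$$

The thresholds for $\theta^*$ and $\theta^{(j)}$ agree through dip $j$. Let $S_j$ be their sum over that dip. We apply (6) to $\theta^{(j)}$ and the following round trip. Buy one share during plateau $j$, sell $2x$ shares during dip $j$, and sell the rest over the remaining $(1-o(1))N$ periods. Each leg is traded at constant speed. The contributions to (6) are as follows.

- The plateau contributes at most $\rho E_{\mathcal S}(\theta^*)/P^2=O(N^{-7/15})=o(x)$.
- The dip contributes $4x^2S_j/\ell^2$.
- The last leg contributes at most $(1+o(1))\rho E_{\mathcal S}(\theta^{(j)})/N^2\le(1+o(1))\lambda_jx$.
- The changes of permanent impact contribute
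$$-\lambda_j\Big(1-\frac1N\Big)+\lambda_j\Big(1+x-\frac1N\Big)(1-2x)^2=-(3+o(1))\lambda_jx .$$

Their sum is nonnegative, so
$$S_j\ge(1-o(1))\frac{\lambda_j\ell^2}{2x}=(1-o(1))\frac{\varepsilon\lambda_jN^{3/2}}{2\sqrt\rho}.$$
On the other hand, $\sum_jS_j\le\rho E_{\mathcal S}(\theta^*)$. Using (8) and letting $N\to\infty$, we obtain
$$c^{3/2}\ge\frac{1-1/\lambda_J}{2\big(1+(1+\varepsilon)^2\big)} .$$
Letting $J\to\infty$ and then $\varepsilon\to0$ gives $c^3\ge1/16$. The choice $J=1$ proves the claim about curves with a single dip.

**Upper bound.** Let $d=m-\theta$. Apply Lemma 2 with $f=m$ and $s_i=d_i/(2R\sqrt{n_i})$. The resulting $H_i$ are the right-hand sides of (1), and they depend only on $\theta_1,\dots,\theta_i$. The certificate satisfies $w\ge m\ge\theta$. By Lemma 1, (1) is a row test for $\mathcal S$. By (7),
$$\sum_iH_i=\sum_im_i+\sum_{i<N}\Big[2\sqrt{n_i}\Big(R+\frac{k_i}{4R}\Big)d_i-k_in_i\Delta m_i\Big].$$

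Put $\bar R=R+1\ge2$ and $\beta_i=\min\{k_i^2,\ k_in_i/\bar R\}$. For $0\le k\le n\le N=16R^3$ we have
$$\sqrt n\Big(R+\frac k{4R}\Big)\le R\sqrt n+\sqrt R\,k\le\bar R\sqrt{n+k^2}$$
and
$$\Big(R+\frac k{4R}\Big)^2\le R^2+\Big(R+\frac12\Big)k\le\bar R^2\Big(1+\frac k{\bar R}\Big).$$
These two inequalities cover the two possible values of $\beta_i$. Together with $k_in_i\ge\bar R\beta_i$, they give
$$\sum_iH_i\le\sum_im_i+\bar R\sum_{i<N}\big[2d_i\sqrt{n_i+\beta_i}-\beta_i\Delta m_i\big]. \tag{9}$$

Next we claim that
$$\beta_{i-1}-\beta_i\le2\sqrt{n_i+\beta_i},\qquad 2\le i<N. \tag{10}$$
Let $r=\min\{k_i,n_i/\bar R\}$, so that $r\le n_i/2$ and $\beta_i\ge r^2$. Recall that $k_{i-1}\le k_i+1$.

- If $r=k_i$, the difference in (10) is at most $(k_i+1)^2-k_i^2=2r+1$.
- If $r=n_i/\bar R$, it is at most $(k_i+n_i+1)/\bar R\le2r+1$.

Since $(2r+1)^2\le4(r^2+n_i)$, the claim follows.

Now let $v\ge\theta$ be non-decreasing with $F(v)<\infty$, and put $e=v-m\ge0$. Since $\sum_iv_i=Nv_1+\sum_{i<N}n_i\Delta v_i$, the inequality of arithmetic and geometric means gives
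$$F(v)\ge\sum_{i<N}\Big[n_i\Delta v_i+\frac{(d_i+e_i)^2}{\Delta v_i}\Big]\ge\sum_{i<N}\big[2(d_i+e_i)\sqrt{n_i+\beta_i}-\beta_i\Delta m_i-\beta_i\Delta e_i\big].$$
Summation by parts and (10) yield
$$\sum_{i<N}\beta_i\Delta e_i\le\sum_{i<N}2e_i\sqrt{n_i+\beta_i}+\beta_{N-1}e_N .$$
Moreover, $\beta_{N-1}e_N\le F(v)/\bar R$. The last sum in (9) is therefore at most $(1+1/\bar R)F(v)$. Since $\sum_im_i\le F(v)$, we conclude that $\sum_iH_i\le(R+3)F(v)$. Taking the infimum over $v$ completes the proof. ∎

### A.5 Proof of Proposition 4

**Lower bound.** Suppose that the loss on the stated curves is at most $\rho=c\sqrt N$ along a sequence $N\to\infty$. Put $K=N/\sqrt\rho=o(N)$. Let $H_i$ be the thresholds for the constant curve $1$. Taking $w\equiv1$ in Proposition 1 gives $\sum_iH_i\le\rho N$.

Fix $\varepsilon\in(0,1)$. For an integer $1\le k\le(1-\varepsilon)K$, set $s=k/K$. Let $\theta^{(k)}$ equal $1$ in the first $k$ periods and $s$ afterwards. For this curve, choose $h_i=1+k(1-s)/s$ for $i\le k$ and $h_i=s$ for $i>k$. By (3) with $w=\theta^{(k)}$ and Cauchy–Schwarz,
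$$\xi^TA\xi\ge\zeta_0^2+\frac{1-s}{s}(\zeta_k-\zeta_0)^2-(1-s)\zeta_k^2\ge0 .$$
Adding an arbitrarily small multiple of the identity makes this matrix positive definite. Hence
$$E_{\mathcal P}(\theta^{(k)})\le N+K^2s(1-s).$$

The first $k$ thresholds for $\theta^{(k)}$ are $H_1,\dots,H_k$. Apply (6) to any trades that have $\zeta_k=1$ and constant speed afterwards. Uniformly in $k$,
$$\zeta_0^2+\sum_{i\le k}H_i\xi_i^2\ge1-s-\frac{\rho E_{\mathcal P}(\theta^{(k)})}{(N-k)^2}\ge(1-s)^2-o(1).$$
Minimize the left-hand side subject to $\zeta_0+\sum_{i\le k}\xi_i=1$. For large $N$, this shows that $H_1,\dots,H_k>0$ and that, uniformly in $k$,
$$\sum_{i\le k}\frac1{H_i}\le\Big(1-\frac kK\Big)^{-2}-1+o(1). \tag{11}$$

Let $g_i=(1-i/K)^3$, and let the following sums run over $1\le i\le(1-\varepsilon)K$. The weights $g_i^2$ decrease and lie in $[0,1]$. Summation by parts and (11) therefore give
$$\sum\frac{g_i^2}{H_i}\le\int_0^{1-\varepsilon}(1-s)^6\,\frac{2\,ds}{(1-s)^3}+o(1)=\frac{1-\varepsilon^4}2+o(1).$$
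Also $\sum g_i=K\big((1-\varepsilon^4)/4+o(1)\big)$. Summing the inequalities $H_i\ge Kg_i-K^2g_i^2/(4H_i)$, we obtain
$$\rho N\ge K^2\Big(\frac{1-\varepsilon^4}{8}-o(1)\Big).$$
Thus $c^2\ge(1-\varepsilon^4)/8$. Letting $\varepsilon\to0$ proves (i).

**Upper bound.** In (2) we have $f_1=0$, $s_i\ge0$ and $y_i\ge0$. Lemmas 1 and 2 show that the conditions in (ii) form a row test for $\mathcal P$. It remains to bound its loss.

Assume that $R\ge256$, and let $C$ denote absolute constants. Write $M=R^{1/6}\ge2$ and $G=\theta-f$. For $i<N$, the numbers $K_i$ decrease and satisfy
$$K_i\ge\sqrt{8R},\qquad \frac{n_i}{K_i}=\frac{K_i}{8R}\le\sqrt R .$$
The recursion (2) can be written as
$$y_{i+1}=(y_i+n_ix_i)_+,\qquad x_i=\frac{|G_i|}{MK_i}-\Delta f_i,\qquad s_i=\Delta f_i+\frac{\Delta y_i}{n_i}. \tag{12}$$

Fix a non-decreasing $v\ge0$ with $F=F(v)<\infty$. Put $v_0=0$, $a_j=\Delta v_j$, $b=v-\theta$ and $c_j=b_j^2/a_j$. Then $F=F_a+F_c$, where
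$$F_a=\sum_{i\le N}v_i=\sum_{j=0}^{N-1}n_ja_j,\qquad F_c=\sum_{j=1}^{N-1}c_j .$$
Since $b_j^2\le a_jc_j$,
$$\sum_{j=1}^{N-1}\sqrt{n_j}\,|b_j|\le F/2. \tag{13}$$
We will show that, up to lower-order terms, $\sum G_i^2/s_i$ is at most $RF_a$ and $\sum y_i$ is at most $RF_c$.

*Step 1: the filter.* For $j\le i$, let $\phi_{ij}=(1-\tau_i+\tau_j)_+^2$ and $\psi_{ij}=\phi_{ij}-\phi_{i+1,j}$. Write $f=\mathcal L\theta$ for the linear map in (2). For any sequence $u$ with $u_0=0$,
$$u_i-(\mathcal Lu)_i=\sum_{j\le i}\phi_{ij}\Delta u_{j-1},\qquad \Delta(\mathcal Lu)_i=\sum_{j\le i}\psi_{ij}\Delta u_{j-1}. \tag{14}$$
Summation by parts also gives
$$(\mathcal Lu)_i=\sum_{j<i}u_j\int_{\tau_j}^{\tau_{j+1}}2(1-\tau_i+t)_+\,dt. \tag{15}$$

Set $\bar G=v-\mathcal Lv$ and $\bar s=\Delta\mathcal Lv$. If $i<N$ and $r=\sqrt{\phi_{ij}}>0$, then $\psi_{ij}=r^2-(r-1/K_i)_+^2$. Hence
$$\phi_{ij}/\psi_{ij}\le K_ir/2+1\le K_i .$$
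In particular, $0\le\bar G_i\le K_i\bar s_i$. We also have $\sum_i\psi_{ij}\le1$ and $\psi_{ij}\le2/K_i\le R^{-1/2}$, so
$$\sum_i\psi_{ij}\phi_{ij}=\frac12\sum_i\big(\phi_{ij}^2-\phi_{i+1,j}^2+\psi_{ij}^2\big)\le\frac{1+R^{-1/2}}2 .$$
Therefore
$$\sum_i\frac{\phi_{ij}^2}{\psi_{ij}}\le\sum_i\psi_{ij}\Big(\frac{K_j^2}4\phi_{ij}+K_j+1\Big)\le(R+C\sqrt R)\,n_j .$$
By (14) and Cauchy–Schwarz,
$$\sum_{i<N}\frac{\bar G_i^2}{\bar s_i}\le\sum_{j\le i<N}a_{j-1}\frac{\phi_{ij}^2}{\psi_{ij}}\le(R+C\sqrt R)F_a. \tag{16}$$

*Step 2: replacing $v$ by $\theta$.* Let
$$I_j=\{i:\ j<i<N,\ \tau_i<\tau_{j+1}+1\},\qquad B_i=|b_i|+\sum_{j:\,i\in I_j}\frac{|b_j|}{K_j}.$$
The integrand in (15) is bounded by $2$ and is $2$-Lipschitz in $\tau_i$. Thus, for $i<N$,
$$|G_i-\bar G_i|=|b_i-(\mathcal Lb)_i|\le2B_i,\qquad |\Delta(\mathcal Lb)_i|\le2B_i/K_i .$$
Since $|I_j|\le2K_j$, inequality (13) gives
$$\sum_{i<N}K_iB_i\le3\sum_{j<N}K_j|b_j|\le C\sqrt R\,F .$$
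Using $\Delta f=\bar s-\Delta\mathcal Lb$ and $\bar G_i\le K_i\bar s_i$, we find
$$x_i\le-\Big(1-\frac1M\Big)\bar s_i+\Delta(\mathcal Lb)_i+\frac{2B_i}{MK_i}\le\frac{4B_i}{K_i}. \tag{17}$$
Because $y_1=0$ and $y\ge0$, the total decrease of $y$ is at most its total increase. Hence
$$\sum_i(-\Delta y_i)_+\le\sum_i\frac{4n_iB_i}{K_i}=\frac1{2R}\sum_iK_iB_i .$$

Put $t=G_i/s_i$, so that $|t|\le MK_i$. Then
$$\frac{G_i^2}{s_i}=2tG_i-t^2s_i\le\frac{\bar G_i^2}{\bar s_i}+2MK_i|G_i-\bar G_i|+M^2K_i^2(\bar s_i-s_i)_+ .$$
By (12), $\bar s_i-s_i=\Delta(\mathcal Lb)_i-\Delta y_i/n_i$. Since $K_i^2/n_i=8R$, the last two terms sum over $i$ to at most $10M^2\sum_iK_iB_i$. With (16), this gives
$$\sum_{i<N}\frac{G_i^2}{s_i}\le RF_a+CM^2\sqrt R\,F. \tag{18}$$

We also have $f\le v+|\mathcal Lb|$. By (15), $|(\mathcal Lb)_i|\le2B_i$ for $i<N$, and $|(\mathcal Lb)_N|\le\max_{j<N}|b_j|\le F$. Hence
$$\sum_{i\le N}f_i\le CF. \tag{19}$$

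*Step 3: the liability.* By (7) and (12), $\sum_iy_i=\sum_{i<N}\alpha_ix_i$, where $\alpha_i=k_in_i$. These weights satisfy
$$0\le\alpha_i\le n_i^2,\qquad \alpha_i-\alpha_{i+1}\le2n_i .$$
Let $\alpha(t)=\alpha_i$ on $[\tau_i,\tau_{i+1})$, and let $\alpha(t)=0$ for $t\ge\tau_N$. Define
$$\beta(t)=\int_0^12(1-r)\,\alpha(t+r)\,dr,\qquad \mu(t)=\int_0^1\alpha(t+r)\,dr,$$
and write $\beta_j=\beta(\tau_{j+1})$ and $\mu_j=\mu(\tau_{j+1})$. Then $\sum_{i\ge j}\alpha_i\psi_{ij}=\beta_{j-1}$ and $\beta_{N-1}=0$. By (14),
$$\sum_i\alpha_i\bar s_i=\sum_{j=0}^{N-1}\beta_ja_j,\qquad \sum_i\alpha_i\Delta(\mathcal Lb)_i=\sum_{j=1}^{N-1}b_j(\beta_{j-1}-\beta_j).$$

The intervals $[\tau_i,\tau_{i+1})$ with $i\in I_j$ lie in $[\tau_{j+1},\tau_{j+1}+1]$, except possibly the last one. Hence
$$\sum_{i\in I_j}\frac{\alpha_i}{K_i}\le\mu_j+n_j\sqrt R\le\mu_j+n_jK_j .$$
Multiplying the first inequality in (17) by $\alpha_i$ and summing, we get
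$$\sum_iy_i\le\sum_{j=1}^{N-1}\Big[\Gamma_j|b_j|-\Big(1-\frac1M\Big)\beta_ja_j\Big], \tag{20}$$
where
$$\Gamma_j=|\beta_j-\beta_{j-1}|+\frac2M\Big(\frac{\alpha_j+\mu_j}{K_j}+n_j\Big).$$
We bound the terms of $\Gamma_j$ in turn.

(a) After $\tau_{j+1}$ we have $0\le\alpha\le n_j^2$. For a given $\mu_j$, the value $\beta_j$ is smallest when the mass of $\alpha$ lies at the right end of the window. Thus $\mu_j^2/n_j^2\le\beta_j\le n_j^2$, which gives
$$\mu_j/K_j\le\sqrt{R\beta_j},\qquad \beta_j/K_j\le\sqrt{R\beta_j}.$$

(b) We have $\beta'=2(\mu-\alpha)$ almost everywhere, and $\mu\le\alpha_j+\mu_j$ on $[\tau_j,\tau_{j+1})$. Therefore
$$\beta_j-\beta_{j-1}\le2\mu_j/K_j\le2\sqrt{R\beta_j}.$$

(c) After $\tau_j$, the steps of $\alpha$ have length at least $1/K_j$, and its downward jumps are at most $2n_j$. Hence
$$\alpha(t)\ge\alpha_j-2n_jK_j(t-\tau_j),\qquad t\ge\tau_j. \tag{21}$$
Integrating gives $\beta_j\ge\alpha_j-3n_jK_j$. By (a),
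$$\alpha_j/K_j\le\sqrt{R\beta_j}+3n_j .$$

(d) Let $q$ be $(\alpha_j-2n_j)/(2n_jK_j)$, truncated to $[0,1]$. By (21), $\alpha(\tau_{j+1}+r)\ge2n_jK_j(q-r)_+$, so $\beta_j\ge n_jK_jq^2$. Also by (21), on $[\tau_j,\tau_{j+1})$ we have
$$\alpha_j-\mu\le\min\{\alpha_j,4n_jK_j\}\le4n_jK_jq+2n_j .$$
Consequently, using $R\ge256$ in the last step,
$$\beta_{j-1}-\beta_j\le8n_jq+\frac{4n_j}{K_j}\le8R^{1/4}\sqrt{\beta_j}+4\sqrt R\le2\sqrt{R\beta_j}+4\sqrt R .$$

Together, (a)–(d) give
$$\Gamma_j\le\Big(2+\frac4M\Big)\sqrt{R\beta_j}+4\sqrt R+\frac{8n_j}M .$$
Since $b_j^2\le a_jc_j$,
$$\Big(2+\frac4M\Big)\sqrt{R\beta_j}\,|b_j|\le\Big(1-\frac1M\Big)\beta_ja_j+\frac{(1+2/M)^2}{1-1/M}\,Rc_j .$$
The remaining terms are controlled by (13) and $n_j\le\sqrt8\,R\sqrt{n_j}$. Thus (20) yields
$$\sum_iy_i\le RF_c+C\big(\sqrt R+R/M\big)F. \tag{22}$$

Adding (18), (19) and (22), and recalling that $M=R^{1/6}$, we obtain
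$$\sum_iH_i\le\big(R+CR^{5/6}\big)F(v).$$
Taking the infimum over $v$ completes the proof. ∎

### A.6 Proof of Proposition 5

Write $D_t(\zeta)=\int_t^T(2\eta\dot\zeta^2+\dot\theta\zeta^2)$. An optimal path $\zeta^\star$ solves $(2\eta\dot\zeta)'=\dot\theta\zeta$. Integration by parts gives
$$D_t(\zeta^\star)=-2\eta_t\dot\zeta^\star_t\zeta^\star_t. \tag{23}$$

**(i)** If the problem is strongly well-posed, (23) gives $D_0(\zeta^\star)\ge0$. By optimality and homogeneity, $D_0\ge0$ for the path $\zeta_t=T-t$ as well. This says that
$$\int_0^T2\eta_t\,dt\ge\int_0^T(T-t)^2(-\dot\theta_t)\,dt=\int_0^T\Phi_t\,dt .$$

**(ii)** We first record a sufficient condition for strong well-posedness. Suppose that $w\ge\theta$ is Lipschitz and non-decreasing. Suppose also that, for some $\varepsilon>0$, we have $2\eta\ge\varepsilon$ and $(w-\theta)^2\le(2\eta-\varepsilon)\dot w$ almost everywhere. Then every path with $\zeta_T=0$ satisfies
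$$D_t(\zeta)=(w_t-\theta_t)\zeta_t^2+\int_t^T\big[2\eta\dot\zeta^2+2(w-\theta)\zeta\dot\zeta+\dot w\zeta^2\big]\ge\varepsilon\int_t^T\dot\zeta^2 .$$
The problem is therefore coercive and has a unique, smooth solution. This solution cannot vanish on an interval, so (23) gives $\dot\zeta^\star\zeta^\star<0$ on $[0,T)$. Hence the problem is strongly well-posed.

Now put $u=(t-T/2)/\delta$ and choose two smooth functions of $u$.

- The function $d$ takes values in $[0,1]$, vanishes outside $[0,3]$, and equals $1$ on $[1,2]$.
- The function $\chi$ is non-decreasing, vanishes for $u\le3$, equals $1$ for $u\ge5$, is convex on $[3,4]$, and satisfies $\chi(4)=1/2$.

For $x\in(0,1]$, let $\theta^x=2-d+x\chi$. Take $w=2+xu/8$ for $0\le u\le4$, and $w=\theta^x$ elsewhere. On this time interval, of length $4\delta$, we have $0\le w-\theta^x\le2$ and $\dot w=x/(8\delta)$. The sufficient condition gives
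$$E(\theta^x)\le128\,\delta^2/x .$$

The curves $\theta^x$ and $\theta^1$ agree for $u\le3$. The rule therefore assigns them the same temporary impact for $u\le2$. Consider the following round trip under $\theta^x$. Buy one share on $[0,T/2]$, sell $x$ shares while $1\le u\le2$, and sell the rest on $[3T/4,T]$. Each leg is traded at constant speed, and smoothing the corners changes the cost arbitrarily little. For this path,
$$\int_0^T\dot\theta^x\zeta^2=-1+(1+x)(1-x)^2\le-x .$$
Its total cost is nonnegative. Bounding the first two legs by means of $\theta^1$, and the last by means of $\theta^x$, we get
$$x\le128\,\rho\,\delta^2\Big(\frac4{T^2}+\frac{x^2}{\delta^2}+\frac{16}{xT^2}\Big).$$
For $x=(\delta/T)^{2/3}$, the right-hand side is at most $2688\,\rho x^2$. Hence $\rho\ge(T/\delta)^{2/3}/2688$. A rule without look-ahead is a rule with look-ahead $\delta$ for every $\delta>0$, so its loss is infinite. ∎
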